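# Convergence rates of penalty schemes for constant-cost switching games without convexity or loop conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error of penalty schemes for weakly coupled systems of possibly degenerate Isaacs equations with bounded Lipschitz coefficients and positive discount. The penalty may be any monotone coupling of finitely many regimes that does not depend on the state. We bound the difference of two solutions by a finite-dimensional distance between their couplings, with constants independent of the size of the couplings. The modulus is Hölder if at each point the diffusion matrices are comparable up to scalar factors, which covers uniformly elliptic, first-order and one-dimensional systems. In general it is logarithmic. This gives algebraic, respectively logarithmic, convergence rates for every solvable zero-sum switching system with constant costs, even when free loops destroy the comparison principle. The same rates hold for fast regime switching without ergodicity, and for monotone discretizations with no relation between mesh size and penalty parameter. The exponents are not claimed to be sharp. An example shows that the scheme can diverge for smooth state-dependent costs.

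## 1. Introduction

This paper concerns the accuracy of penalty schemes for the following system with bilateral obstacles: for $i\in\mathcal I:=\{1,\dots,M\}$,

$$\min\Big\{u_i-\mathcal N_iu,\ \max\big\{F_i(x,u,Du_i,D^2u_i),\ u_i-\mathcal M_iu\big\}\Big\}=0,\qquad x\in\mathbb R^d. \tag{1.1}$$

Here $F_i$ is a possibly degenerate Isaacs operator and

$$\mathcal M_iu=\min_{j\in\mathcal J_i}(u_j+k_{ij}),\qquad \mathcal N_iu=\max_{j\in\mathcal K_i}(u_j-l_{ij}). \tag{1.2}$$

The system describes a zero-sum game for a regime-switching diffusion. In regime $i$, the minimizer may pay $k_{ij}$ to switch to $j\in\mathcal J_i$, and the maximizer may pay $l_{ij}$ to switch to $j\in\mathcal K_i$. A loop of switches is *free* if the payments along it cancel. This happens, for example, when the players can undo each other's moves at equal cost. A penalty scheme replaces (1.1) by

$$F_i(x,u^\rho,Du_i^\rho,D^2u_i^\rho)+G_i^\rho(u^\rho)=0, \tag{1.3}$$

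where the coupling $G^\rho$ becomes singular as $\rho\to\infty$.

For one player and convex $F_i$, Reisinger and Zhang [22] bounded the penalty error by $C(\log\rho)^2\rho^{-1/2}$ for Lipschitz data and large discount, and by $C(\log\rho)^2\rho^{-1}$ under further regularity. They allow state-dependent costs and general impulses, and they propose switching games as a next step. Rates for prescribed obstacles are given in [15, 18]. The well-posedness theory of (1.1) in [10, 13, 23] excludes free loops. We know of no published penalty error estimate for (1.1).

There are two main difficulties. First, the system is neither convex nor concave, so the concavity and semiconcavity arguments of [22] do not apply. Second, with free loops (1.1) can have a continuum of solutions, and the limit of $u^\rho$ depends on the penalty (Example 5.2). The error therefore cannot be bounded by showing that $u^\rho$ nearly solves (1.1).

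We compare two penalized systems directly. Our main result, Theorem 4.7, applies to any two state-independent monotone couplings $G$ and $G'$. For bounded Lipschitz coefficients and positive discount, it bounds the difference of the solutions by

$$C\operatorname{dist}(G,G')^{\gamma}\qquad\text{or}\qquad C\big(\log(2+1/\operatorname{dist}(G,G'))\big)^{-\gamma}.$$

The first bound requires the condition (H.2) on the shapes of the diffusion matrices, and the second does not. The distance involves only algebraic equations in $\mathbb R^M$. The constants depend on the couplings only through a bound on the solutions. This is a quantitative form, for (1.3), of the Trotter–Kato principle that convergence of resolvents implies convergence of solutions (cf. [5]).

Combined with the semialgebraic argument of Bewley and Kohlberg [3, 4], the theorem gives the rates $\rho^{-\gamma}$ and $(\log\rho)^{-\gamma}$, respectively, for constant-cost switching games. It also gives rates for fast regime switching without the ergodicity used in [1, 20].

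The proof starts from the method of Caffarelli and Souganidis [7] for scalar uniformly elliptic equations (see also [2, 24]). There, differences of translates of a solution satisfy a Pucci inequality, and Lin's estimate [19] gives accurate quadratic expansions outside a small set. For a system, such an inequality holds uniformly in the coupling for the *minimum over regimes* of these differences, which by itself does not control the components.

The new step is a dichotomy at a maximum point in the doubling of variables. If all regimes nearly attain the maximum, then one quadratic polynomial approximates all components, and testing with it shows that $G$ and $G'$ are far apart. Otherwise one regime can be eliminated locally. There are at most $M-1$ eliminations, and each one only changes the exponent.

Section 2 states the assumptions. Section 3 introduces the penalty schemes and the distance. Section 4 proves the error estimates. Section 5 treats switching games, and Section 6 treats discretizations. Appendix A proves two auxiliary lemmas.

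## 2. Isaacs systems with monotone couplings

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, the operator norm on the symmetric matrices $\mathbb S^d$, and the maximum norm on vectors indexed by regimes. A scalar added to such a vector is added to every component. We write $|\cdot|_0$ for the supremum norm, $B_r(x)$ for open balls, and $B_r=B_r(0)$. The semijets $J^{2,\pm}$ are as in [8].

Let $F_i=\sup_\alpha\inf_\beta\mathcal L_i^{\alpha\beta}$, where the control sets are arbitrary and

$$\mathcal L_i^{\alpha\beta}(x,r,p,X)=-\operatorname{tr}[a_i^{\alpha\beta}(x)X]-b_i^{\alpha\beta}(x)\cdot p+c_i^{\alpha\beta}(x)r_i-\sum_{j\ne i}d_{ij}^{\alpha\beta}(x)r_j-\ell_i^{\alpha\beta}(x).$$

The order of the supremum and the infimum plays no role below.

**(H.1)** We have $a_i^{\alpha\beta}=\frac12\sigma_i^{\alpha\beta}(\sigma_i^{\alpha\beta})^T$. The functions $\sigma_i^{\alpha\beta},b_i^{\alpha\beta},c_i^{\alpha\beta},d_{ij}^{\alpha\beta},\ell_i^{\alpha\beta}$ are bounded and Lipschitz, uniformly in all indices. Moreover, $d_{ij}^{\alpha\beta}\ge0$ and $c_i^{\alpha\beta}-\sum_{j\neq i}d_{ij}^{\alpha\beta}\ge\lambda>0$.

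The next assumption is needed only for algebraic rates.

**(H.2)** There is $\nu\in(0,1]$ with the following property. For each $x$ there are a matrix $A(x)\ge0$ and numbers $\theta_i^{\alpha\beta}(x)\ge0$ such that

$$\nu\,\theta_i^{\alpha\beta}(x)A(x)\le a_i^{\alpha\beta}(x)\le\theta_i^{\alpha\beta}(x)A(x)\qquad\text{for all } i,\alpha,\beta.$$

No regularity of $A$ or $\theta$ is required. The condition holds for uniformly elliptic systems, for first-order systems, and whenever $d=1$. It also holds if regimes and controls only rescale a common, possibly degenerate, noise.

**Definition 2.1.** A *coupling* on $\mathbb R^n$ is a continuous map $G:\mathbb R^n\to\mathbb R^n$ such that

$$G_i(r)\ge G_i(s)\quad\text{whenever}\quad r_i-s_i=\max_j(r_j-s_j). \tag{2.1}$$

Equivalently, $G_i$ is a continuous nondecreasing function of the differences $r_i-r_j$. In particular, $G(r+t)=G(r)$ for $t\in\mathbb R$. We study the system

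$$F_i(x,u,Du_i,D^2u_i)+G_i(u)=0,\qquad x\in\mathbb R^d,\ i\in\mathcal I, \tag{2.2}$$

in the usual componentwise viscosity sense [12]. To include numerical solutions, we use a variant of the $\delta$-viscosity solutions of Caffarelli and Souganidis (see [24]).

**Definition 2.2.** Let $h>0$, and let $S\subset\mathbb R^d$ be closed and nonempty. A bounded upper semicontinuous function $u:S\to\mathbb R^M$ is an *$h$-subsolution* of (2.2) if

$$F_i(x,u(x),D\phi(x),D^2\phi)+G_i(u(x))\le h\big(1+|D\phi(x)|+|D^2\phi|\big)$$

whenever $\phi$ is a quadratic polynomial and $u_i-\phi$ attains its maximum over $S\cap\bar B_h(x)$ at $x\in S$. We define $h$-supersolutions symmetrically.

A viscosity subsolution is an $h$-subsolution for every $h>0$.

**Proposition 2.3.** *Under (H.1), the system (2.2) has a unique bounded viscosity solution $u$. If $G(w^-)\le0\le G(w^+)$ for some $w^\pm\in\mathbb R^M$, then $|u|_0$ is bounded in terms of $w^\pm$ and the constants in (H.1).*

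*Proof.* Comparison is the case $G=G'$ of Theorem 4.7, whose proof does not use this proposition. Large positive and negative constants are super- and subsolutions, so Perron's method [12] gives existence. The barriers $w^--K$ and $w^++K$, with $K$ large, give the bound. ∎

## 3. Penalty approximations

We allow the following class of penalties.

**(H.3)** Each $G^\rho$, $\rho\ge1$, is a coupling on $\mathbb R^M$, and the map $(\rho,r)\mapsto G^\rho(r)$ is semialgebraic. There are $w^\pm\in\mathbb R^M$ with $G^\rho(w^-)\le0\le G^\rho(w^+)$ for all $\rho$.

**Example 3.1.** Let the costs in (1.2) be constant, with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Fix $\kappa>0$, and take $G^\rho=\rho G$ with

$$G_i(r)=\min\big\{\kappa(r_i-\mathcal N_ir),\ (r_i-\mathcal M_ir)^+\big\}. \tag{3.1}$$

If all $\mathcal K_i$ are empty, this is the penalty of [22]. Condition (H.3) holds whenever $G$ has a zero, and $G(0)=0$ if the costs are nonnegative. For nonnegative costs, (H.3) also holds for $\rho(r_i-\mathcal M_ir)^+-\kappa\rho^q(\mathcal N_ir-r_i)^+$ with rational $q>0$.

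**Example 3.2.** Suppose the players choose nonnegative switching rates $\rho q_{ij}^{ab}$ through finitely many actions $a,b$. Let $G_i(r)$ be the upper, lower or mixed value of the matrix game $\sum_jq_{ij}^{ab}(r_i-r_j)$. Then $\rho G$ satisfies (H.3) with $w^\pm=0$. No ergodicity is assumed.

To compare couplings, fix $J\subset\mathcal I$ and define $(Tr)_i=r_i+\mathbf 1_{i\in J}G_i(r)$. By (2.1),

$$\max_i(r_i-s_i)\le\max_i\big((Tr)_i-(Ts)_i\big).$$

Hence $T$ is injective with closed range, and it is onto by invariance of domain. Its inverse $R_J^G$ is order preserving and 1-Lipschitz. We set

$$\operatorname{dist}(G,G')=\inf\Big\{\delta>0:\ |R_J^Gy-R_J^{G'}y|\le\delta\ \text{ for all } J\subset\mathcal I,\ |y|\le1/\delta\Big\}.$$

**Lemma 3.3.** *Under (H.3), there are $C,\gamma_0>0$ such that $\operatorname{dist}(G^\rho,G^{\rho'})\le C\rho^{-\gamma_0}$ for all $\rho'\ge\rho\ge1$.*

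*Proof.* Comparison with translates of $w^\pm$ gives $|R_J^{G^\rho}y|\le|y|+C$. For fixed $y$, this vector is a bounded semialgebraic function of $\rho$, so it converges. The Lipschitz bound makes the convergence locally uniform in $y$.

Therefore $D(\rho)=\sup_{\rho'\ge\rho}\operatorname{dist}(G^\rho,G^{\rho'})$ is bounded and tends to zero. By the Tarski–Seidenberg theorem, $D$ is semialgebraic. A semialgebraic function that tends to zero at infinity decays at least like a power (see [4, Section 2]). ∎

## 4. Error estimates for penalty approximations

### 4.1. Conflicts and elimination of regimes

By (2.1), two equal couplings cannot satisfy $G_i(r)<G_i'(s)$ at an index that maximizes $r_i-s_i$. The next definition measures how strongly two different couplings can do so.

**Definition 4.1.** An *$\eta$-conflict* between couplings $G,G'$ on $\mathbb R^n$ is a triple of vectors $(r,s,\xi)$ with $|s|,|\xi|\le1/\eta$ such that

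$$G_i(r)+\eta\le\xi_i\le G_i'(s)\qquad\text{whenever }\ r_i-s_i>\max_j(r_j-s_j)-\eta.$$

An $\eta$-conflict is also an $\eta'$-conflict for $0<\eta'\le\eta$.

**Lemma 4.2.**

(i) *If there is an $\eta$-conflict between $G$ and $G'$, then $\operatorname{dist}(G,G')\ge\eta/2$.*

(ii) *Let $u,v$ be bounded $\mathbb R^n$-valued functions on a set $B$, let $i_0\in J\subset\{1,\dots,n\}$, and let $g>0$. Suppose that*

$$e_j:=\sup_B(u_j-u_{i_0})\quad\text{and}\quad e_j':=\inf_B(v_j-v_{i_0})\quad\text{satisfy}\quad e_j+g\le e_j'\qquad(j\notin J).$$

*Then there are couplings $\hat G,\hat G'$ on $\mathbb R^J$ with $\sup|\hat G'|\le\sup|G'|$ such that, on $B$,*

$$\hat G_i(u_J)\le G_i(u),\qquad \hat G_i'(v_J)\ge G_i'(v)\qquad(i\in J).$$

*If $\eta\le g$ and $|e'|\le1/\eta$, every $\eta$-conflict between $\hat G,\hat G'$ yields an $\eta/2$-conflict between $G,G'$.*

*Proof.* (i) Add a constant to $r$ so that $\max_j(r_j-s_j)=\eta$, and put $J=\{i:r_i>s_i\}$. Let $y=s+\xi$ on $J$ and $y=s$ elsewhere. On $J$ we have

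$$r_i+G_i(r)\le y_i\le s_i+G_i'(s),$$

and elsewhere $r_i\le y_i=s_i$. Thus $r\le R_J^Gy$ and $s\ge R_J^{G'}y$. The two resolvents differ by at least $\eta$, while $|y|\le2/\eta$.

(ii) Extend $r\in\mathbb R^J$ to $Er,E'r\in\mathbb R^n$ by setting $(Er)_j=r_{i_0}+e_j$ and $(E'r)_j=r_{i_0}+e_j'$ for $j\notin J$. The maps $\hat G_i=G_i\circ E$ and $\hat G_i'=G_i'\circ E'$ satisfy (2.1). We have $u\le Eu_J$ and $v\ge E'v_J$, with equality on $J$. This gives the two inequalities.

Let $(r,s,\xi)$ be an $\eta$-conflict between $\hat G,\hat G'$. For $j\notin J$,

$$(Er-E's)_j\le r_{i_0}-s_{i_0}-g.$$

No condition is therefore required at these indices, and $(Er,E's,\xi)$, with $\xi$ extended by zero, is an $\eta/2$-conflict. ∎

### 4.2. Systems with constant coefficients

In this subsection, $C$ and $c$ denote positive constants depending only on $d$.

For $\nu,\eta\in(0,1]$, let $\mathcal P(X)$ be the minimum of $\operatorname{tr}[aX]$ over all $a\in\mathbb S^d$ with eigenvalues in $[\eta,1]$ and condition number at most $1/\nu$. We call $H:\mathbb S^d\to\mathbb R$ *$(\nu,\eta)$-elliptic* if $H(Y)-H(X)\ge\mathcal P(X-Y)$ for all $X,Y$. In particular,

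$$\eta\operatorname{tr}Z\le H(X)-H(X+Z)\le\operatorname{tr}Z\qquad\text{for } Z\ge0.$$

We call a continuous function $w$ *$\nu$-superharmonic* if $\nu\operatorname{tr}X^+\le\operatorname{tr}X^-$ for all $(p,X)\in J^{2,-}w(x)$ and all $x$. Such functions obey the minimum principle on bounded open sets.

**Lemma 4.3.** *Let the $H_i$ be $(\nu,\eta)$-elliptic, and let $G'$ be a coupling. Let $v$ be a continuous supersolution and $v'$ a continuous subsolution of the system $H_i(D^2v_i)+G_i'(v)=0$ in an open set. Then $\min_i(v_i-v_i')$ is $\nu$-superharmonic.*

The next lemma consists of the Alexandrov–Bakelman–Pucci measure estimate [6] and Lin's estimate [19]. The polynomial dependence of the exponent on $\nu$ is due to Le [17] and Mooney [21]. Both lemmas are proved in Appendix A.

**Lemma 4.4.** *Let $w$ be continuous on $\bar B_r$.*

(i) *Suppose that $\operatorname{tr}X\le K$ whenever $x\in B_r$, $(p,X)\in J^{2,-}w(x)$ and $X\ge0$. Let $V\subset\mathbb R^d$ be compact, and let $A$ be the set of all minimizers of the functions $w(x)-q\cdot x$, $q\in V$. If $A\subset B_r$, then $|V|\le K^d|A|$.*

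(ii) *Suppose that $w$ is $\nu$-superharmonic and $|w|\le L$, and let $T>0$. Put $\gamma_1=c\nu^d\le1$. For all $y\in B_{r/2}$ outside a set of measure at most $Cr^d(Tr^2/L)^{-\gamma_1}$, there is $\zeta\in\mathbb R^d$ with*

$$w(x)\ge w(y)+\zeta\cdot(x-y)-T|x-y|^2\qquad(x\in B_r).$$

We now isolate the local situation in which one solution exceeds another.

**Definition 4.5.** Fix $h>0$, $\nu\in(0,1]$ and couplings $G,G'$ on $\mathbb R^n$. An *$\eta$-configuration* consists of $(\nu,\eta)$-elliptic operators $H_1,\dots,H_n$ and functions $u,v:\bar B_\eta\to\mathbb R^n$ such that:

- (a) $|H_i(0)|$, $\sup|G'|$, and the supremum norms and Lipschitz constants of $u_i,v_i$ are at most $1/\eta$;
- (b) $H_i(D^2\phi)+G_i(u(x))\le-\eta$ whenever $\phi$ is quadratic, $\bar B_h(x)\subset B_\eta$, and $u_i-\phi$ attains its maximum over $\bar B_h(x)$ at $x$;
- (c) $H_i(D^2v_i)+G_i'(v)\ge0$ in $B_\eta$ in the viscosity sense;
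- (d) $\max_i(u_i-v_i)$ attains its maximum at the origin.

**Proposition 4.6.** *There are $\eta_0,C_0>0$, depending only on $d$, with the following property. Put $N=C_0\nu^{-d}$, and let $\eta\le\eta_0$ and $h\le\eta^{N^n}$. If an $\eta$-configuration exists, then there is a $2^{-n}\eta^{N^n}$-conflict between $G$ and $G'$.*

*Proof.* We use induction on $n$. The inductive hypothesis enters only in Step 3, which cannot occur if $n=1$. We take $\eta_0$ so small that $C\eta\le1$ for the dimensional constants below. Subtracting from all components of $u$ one quadratic with Hessian $2\eta^2I$ preserves (b), with $-\eta/2$ in place of $-\eta$.

*Step 1: we may assume equality in (c).* Extend $v_i$ to a Lipschitz function on $\mathbb R^d$, mollify it at scale $\eta^6$, and subtract $\eta^5$. This gives $\psi_i$ with

$$v_i-2\eta^5\le\psi_i\le v_i,\qquad|D\psi_i|\le\eta^{-1},\qquad|D^2\psi_i|\le C\eta^{-7}.$$

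Let $\tilde v$ solve $H_i(D^2\tilde v_i)+G_i'(\tilde v)=0$ in $B_\eta$, with $\tilde v=\psi$ on the boundary.

Such a solution exists by Schauder's theorem, applied to the scalar Dirichlet problems $H_i(D^2\tilde v_i)=-G_i'(w)$ with $w$ continuous. Indeed, the right-hand sides are bounded by $1/\eta$, and $\psi_i\pm\eta^{-9}(\eta^2-|x|^2)$ are barriers. The solution map is continuous by the maximum principle, and compact by the barriers and interior Hölder estimates [6].

The barriers give $|\tilde v|\le2\eta^{-7}$. They also give $|\tilde v(x)-\tilde v(y)|\le3\eta^{-8}|x-y|$ when $y\in\partial B_\eta$. Apply Lemma 4.3 and the minimum principle to $\tilde v(\cdot+\tau)$ and $\tilde v$, and then to $v$ and $\tilde v$. We find that $\tilde v$ is $3\eta^{-8}$-Lipschitz and that $\tilde v\le v$.

Let $m_0=\max_i(u_i-v_i)(0)$. The function $\max_i(u_i-\tilde v_i)-\eta^2|x|^2$ is at least $m_0$ at the origin and at most $m_0-\eta^4/2$ on the boundary. A maximum point therefore has distance at least $2\eta^{13}$ from the boundary. Centred at that point, $u-\eta^2|x|^2$ and $\tilde v$ form an $\eta^{13}$-configuration with equality in (c).

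Set $\eta_*=\eta^N$ for the original $\eta$. From now on, $\eta,u,v,m_0$ refer to the new configuration. Define

$$T=\eta^{-3-17d/\gamma_1},\qquad\varrho=\eta^4/T,\qquad t=\varrho^3.$$

If $C_0$ is large, then $h\le\eta_*\le\eta t^2/8$.

*Step 2: choice of a maximum point.* For $|q|\le\eta^5/2$, consider on $\bar B_\eta\times\bar B_\eta$ the function

$$\Phi_q(x,y)=\max_i\big(u_i(x)-v_i(y)\big)-\eta^{-8}|x-y|^2-\eta^2|y|^2-q\cdot y.$$

We have $\Phi_q(0,0)=m_0$ and $u_i(x)-v_i(y)\le m_0+|x-y|/\eta$. Hence every maximizer satisfies $|y|\le\eta^2$ and $|x-y|\le2\eta^7$.

Let $A$ be the set of $y$-coordinates of all these maximizers, and put $w(y)=-\max_x\Phi_0(x,y)$. Suppose $(p,X)\in J^{2,-}w(y)$ with $X\ge0$. Then $X-2(\eta^{-8}+\eta^2)I$ occurs in a subjet of some $v_i$ at $y$. By (a) and (c), $\operatorname{tr}X\le\eta^{-10}$. Lemma 4.4(i) gives $|A|\ge\eta^{16d}$.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and define

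$$w_k^\pm(y)=\frac1t\min_j\big(v_j(y\pm t\mathbf e_k)-v_j(y)\big).$$

On $B_{\eta/2}$ these functions are bounded by $1/\eta$, and they are $\nu$-superharmonic by Lemma 4.3. Their exceptional sets in Lemma 4.4(ii) have total measure at most $C\eta^{17d}<|A|$. We can therefore choose $q$, a maximizer $(x_0,y_0)$ of $\Phi_q$, and vectors $\zeta_k^\pm$ such that

$$w_k^\pm(y_0+z)\ge w_k^\pm(y_0)+\zeta_k^\pm\cdot z-T|z|^2\qquad(|z|\le\eta/4). \tag{4.1}$$

Taking $|z|=\eta^2$ shows that $|\zeta_k^\pm|\le T$.

For $|z|\le\eta/4$, set

$$\hat u(z)=u(x_0+z)-\eta^2|y_0+z|^2-q\cdot(y_0+z),\qquad\hat v(z)=v(y_0+z).$$

Then $\max_i(\hat u_i-\hat v_i)$ is maximal at $z=0$. Let $i_0$ be a maximizing index there, and define the gaps

$$g_j=(\hat u_{i_0}-\hat v_{i_0})(0)-(\hat u_j-\hat v_j)(0)\ge0.$$

*Step 3: some gap satisfies $g_j>t^2$.* The differences $\hat u_j-\hat u_{i_0}$ and $\hat v_j-\hat v_{i_0}$ are $2/\eta$-Lipschitz. Lemma 4.2(ii) thus applies on $\bar B_{\eta_*}$, with $J=\{1,\dots,n\}\setminus\{j\}$ and $g=t^2/2$.

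The functions $\hat u_J,\hat v_J$ form an $\eta_*$-configuration with $n-1$ components for the resulting couplings. By induction, these couplings have a $2^{1-n}\eta_*^{N^{n-1}}$-conflict. Lemma 4.2(ii) turns it into the required conflict between $G$ and $G'$.

*Step 4: all gaps satisfy $g_j\le t^2$.* We first show that one quadratic approximates every component of $\hat v$.

The inequality $\Phi_q(x_0,y_0+z)\le\Phi_q(x_0,y_0)$ gives a vector $p$, *independent of $j$*, with $|p|\le T$ and

$$\hat v_j(z)-\hat v_j(0)\ge p\cdot z-2\eta^{-8}|z|^2-t^2\qquad\text{for all } j.$$

In particular, $w_k^\pm(y_0)\ge\pm p_k-Tt$.

Write $\Delta_k\hat v_j(z)=(\hat v_j(z+t\mathbf e_k)-\hat v_j(z))/t$. For $|z|\le2\varrho$, (4.1) yields

$$\begin{aligned}
\Delta_k\hat v_j(z)&\ge w_k^+(y_0+z)\ge p_k+\zeta_k^+\cdot z-CT\varrho^2,\\
-\Delta_k\hat v_j(z)&\ge w_k^-(y_0+z+t\mathbf e_k)\ge-p_k+\zeta_k^-\cdot z-CT\varrho^2.
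\end{aligned}$$

Adding these inequalities, for $z$ and for $-z$, gives $|(\zeta_k^++\zeta_k^-)\cdot z|\le CT\varrho^2$. Hence

$$|\Delta_k\hat v_j(z)-p_k-\zeta_k^+\cdot z|\le CT\varrho^2\qquad(|z|\le2\varrho). \tag{4.2}$$

Define

$$Q(z)=\sum_k\Big(p_kz_k+\sum_{l<k}(\zeta_k^+)_lz_lz_k+\tfrac12(\zeta_k^+)_kz_k^2\Big).$$

This is the integral of the form $\sum_k(p_k+\zeta_k^+\cdot z)\,dz_k$ along the path from $0$ to $z$ that changes the coordinates in order. For $z\in t\mathbb Z^d\cap\bar B_\varrho$, multiply (4.2) by $t$ and sum along this path. There are at most $d\varrho/t$ steps, and the Riemann sum differs from $Q(z)$ by at most $CTt\varrho$. For general $z\in\bar B_\varrho$, round the coordinates towards zero, which costs at most $CTt$. We obtain

$$|\hat v_j(z)-\hat v_j(0)-Q(z)|\le CT\varrho^3\qquad(|z|\le\varrho,\ j=1,\dots,n). \tag{4.3}$$

The maximality at $z=0$ also gives

$$\hat u_j(z)-\hat u_j(0)\le\hat v_j(z)-\hat v_j(0)+t^2\le Q(z)+CT\varrho^3.$$

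Note that $CT\varrho^3\le\eta^3\varrho^2$. Therefore all the extrema

$$r_j=\max_{\bar B_\varrho}\big(\hat u_j-Q-\eta^2|z|^2\big),\qquad s_j=\min_{\bar B_\varrho}\big(\hat v_j-Q+\eta^2|z|^2\big)$$

are attained in $\bar B_{\varrho/2}$, say at $z_j$ and $z_j'$.

The vector $\hat u(z_j)-r$ is maximal in its $j$th component, and so is $s-\hat v(z_j')$. By (2.1),

$$G_j(r)\le G_j(\hat u(z_j)),\qquad G_j'(s)\ge G_j'(\hat v(z_j')).$$

Since $h\le\varrho/2$, conditions (b) and (c) give

$$H_j(D^2Q+2\eta^2I)+G_j(r)\le-\eta/2,\qquad H_j(D^2Q-2\eta^2I)+G_j'(s)\ge0.$$

Put $\xi_j=-H_j(D^2Q-2\eta^2I)$. Then $G_j(r)+\eta/4\le\xi_j\le G_j'(s)$ for every $j$, and $|s|,|\xi|\le CT$. Thus $(r,s,\xi)$ is an $\eta_*$-conflict, which completes the proof. ∎

### 4.3. Convergence rates of value functions

For $\gamma>0$, define

$$\omega_\gamma(\delta)=\begin{cases}\delta^\gamma&\text{if (H.2) holds},\\ \big(\log(2+1/\delta)\big)^{-\gamma}&\text{otherwise},\end{cases}\qquad\omega_\gamma(0)=0.$$

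**Theorem 4.7.** *Suppose (H.1) holds, and let $G,G'$ be arbitrary couplings on $\mathbb R^M$. Let $u$ be an $h$-subsolution of (2.2) on $S$. Let $v$ be a viscosity supersolution on $\mathbb R^d$ of the same system with $G'$ in place of $G$. If $|u|,|v|\le R$, then*

$$u_i-v_i\le C\,\omega_\gamma\big(h+\operatorname{dist}(G,G')\big)\qquad\text{on } S,\ i\in\mathcal I.$$

*The constants $C,\gamma>0$ depend only on $d$, $M$, $R$ and the constants in (H.1) and, if it is assumed, (H.2). For a viscosity subsolution one may take $h=0$. The symmetric statement holds for $h$-supersolutions.*

*Proof.* Suppose that $m=\sup_{S,i}(u_i-v_i)>0$. We construct a configuration whose parameter is at least a fixed power of $m$, up to a constant. Constants now have the dependence stated in the theorem.

*Step 1: regularization.* For $\varepsilon>0$, put

$$\mu(\varepsilon)=\sup_{i,\,x\in S,\,y}\Big(u_i(x)-v_i(y)-\frac{|x-y|^2}{4\varepsilon}\Big)\in[m,2R].$$

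Fix a small constant $\kappa_0$, and then a small constant $c_*$. Consider the numbers $\varepsilon=2^{-k}(c_*m)^2$, $k\ge0$. For some $k\le C\log(2R/m)+1$ we have $\mu(2\varepsilon)\le(1+\kappa_0)\mu(\varepsilon)$. Fix this $\varepsilon$ and write $\mu=\mu(\varepsilon)$. Then

$$cm^C\le\varepsilon\le(c_*m)^2. \tag{4.4}$$

Define

$$U_i(z)=\max_{x\in S}\Big(u_i(x)-\frac{|x-z|^2}{2\varepsilon}\Big),\qquad V_i(z)=\min_y\Big(v_i(y)+\frac{|y-z|^2}{2\varepsilon}\Big).$$

We have $\sup_{i,z}(U_i-V_i)=\mu$. Suppose that $(U_i-V_i)(z)\ge(1-\kappa_0)\mu$, and let $x,y$ be optimal in these definitions. Using $(x,y)$ as a competitor for $\mu(2\varepsilon)$ gives

$$|x-z|^2+|y-z|^2\le8\kappa_0\mu\varepsilon. \tag{4.5}$$

Choose $z_1$ with $\max_i(U_i-V_i)(z_1)\ge\mu-\varepsilon$, and put $\hat U=U-\varepsilon|\cdot-z_1|^2$. Let $(i_0,z_0)$ maximize $(\hat U_i-V_i)(z)$. Then $|z_0-z_1|\le1$ and $(U_{i_0}-V_{i_0})(z_0)\ge\mu-\varepsilon$. By (4.5), all $U_j,V_j$ are bounded by $C$ and are $C\varepsilon^{-1/2}$-Lipschitz on $B_{\sqrt\varepsilon}(z_0)$. Set

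$$B=B_{\varepsilon^5}(z_0),\qquad J=\big\{i:(U_i-V_i)(z_0)\ge(U_{i_0}-V_{i_0})(z_0)-\varepsilon^3\big\}.$$

Estimate (4.5) applies to all $i\in J$ and $z\in B$.

The functions $\hat U_i$ and $-V_i$ are semiconvex with constant $2/\varepsilon$. For $i\in J$, choose a subgradient $p_i$ of $\hat U_i$ and a supergradient $p_i'$ of $V_i$ at $z_0$. For $|z|\le2\varepsilon^2$,

$$p_i\cdot z-C\varepsilon^3\le\hat U_i(z_0+z)-\hat U_i(z_0)\le V_i(z_0+z)-V_i(z_0)+\varepsilon^3\le p_i'\cdot z+C\varepsilon^3.$$

Thus $|p_i-p_i'|\le C\varepsilon$, and both increments are within $C\varepsilon^3$ of $p_i\cdot z$. By semiconvexity, every subgradient of $\hat U_i$ and every supergradient of $V_i$ in $B$ lies within $C\varepsilon$ of $p_i$.

*Step 2: inequalities for $U$ and $V$.* This is the usual sup-convolution argument (cf. [11]), carried out at scale $h$. Assume for now that $h\le\varepsilon^2$.

Let $i\in J$ and $z\in B$. Suppose a quadratic $\psi$ touches $U_i$ from above at $z$ on $\bar B_{2h}(z)$, and let $x$ be optimal for $U_i(z)$. Then $p:=D\psi(z)=(x-z)/\varepsilon$ and $Z:=D^2\psi\ge-I/\varepsilon$. Put

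$$L=(I+\varepsilon Z/2)^{-1},\qquad X=ZL.$$

We have $|L|\le2$, $|X|\le2/\varepsilon$, and

$$X\xi\cdot\xi=\min_\zeta\Big(Z\zeta\cdot\zeta+\frac2\varepsilon|\xi-\zeta|^2\Big), \tag{4.6}$$

with minimizer $\zeta=L\xi$.

For $x'\in S\cap\bar B_h(x)$ and $z'=z+L(x'-x)$, we have $u_i(x')\le\psi(z')+|x'-z'|^2/(2\varepsilon)$, with equality at $x'=x$. Hence the quadratic with gradient $p$ and Hessian $X$ touches $u_i$ from above at $x$ on $S\cap\bar B_h(x)$.

Applying (4.6) to the columns of $\sigma_i^{\alpha\beta}(x)$ and $\sigma_i^{\alpha\beta}(z)$ gives

$$\operatorname{tr}[a_i^{\alpha\beta}(x)X]\le\operatorname{tr}[a_i^{\alpha\beta}(z)Z]+C|x-z|^2/\varepsilon.$$

Also, $u(x)-U(z)$ has a nonnegative maximum in its $i$th component. Definition 2.2, (H.1), (2.1) and (4.5) now yield

$$F_i(z,U(z),p,Z)+G_i(U(z))\le C\kappa_0\mu+C\sqrt\varepsilon, \tag{4.7}$$

with $C$ independent of $\kappa_0\le1$. The same argument on arbitrarily small balls shows that, for $i\in J$,

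$$F_i(z,V,DV_i,D^2V_i)+G_i'(V)\ge-C\kappa_0\mu-C\sqrt\varepsilon\qquad\text{in } B. \tag{4.8}$$

*Step 3: freezing the coefficients.* We suppress the indices $i,\alpha,\beta$ on $a$ and $\theta$. Under (H.2), we may normalize $|A(z_0)|=1$, so that $\theta(z_0)\le C$. We then put

$$\bar A=A(z_0)+\varepsilon^2I,\qquad\tilde a=a(z_0)+\varepsilon^2\theta(z_0)I+\varepsilon^2\bar A,$$

so that $\nu(\theta+\varepsilon^2)\bar A\le\tilde a\le(\theta+\varepsilon^2)\bar A$. Without (H.2), we put

$$\bar A=I,\qquad\tilde a=a(z_0)+\varepsilon^2I,\qquad\nu=\varepsilon^3.$$

In both cases $\bar A^{-1/2}\tilde a\bar A^{-1/2}$ has condition number at most $1/\nu$. Since $\tilde a-a(z_0)\ge\varepsilon^4I$, we also have

$$0\le\tilde a-a(z)\le C\varepsilon^2I\qquad(z\in B). \tag{4.9}$$

For $i\in J$, define

$$H_i(X)=\sup_\alpha\inf_\beta\Big\{-\operatorname{tr}[\tilde a_i^{\alpha\beta}X]+\mathcal L_i^{\alpha\beta}(z_0,V(z_0),p_i,0)\Big\}+\frac{\lambda\mu}2.$$

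Test Hessians are at least $-2I/\varepsilon$ for $\hat U_i$ and at most $I/\varepsilon$ for $V_i$. By (4.9), replacing $a(z)$ with $\tilde a$ costs at most $C\varepsilon$ in (4.7) and (4.8). By Step 1, so do freezing the lower-order terms and passing from $U$ to $\hat U$. Finally, (H.1) and the definition of $J$ give

$$\mathcal L_i^{\alpha\beta}(z_0,U(z_0),p_i,0)\ge\mathcal L_i^{\alpha\beta}(z_0,V(z_0),p_i,0)+\lambda\mu-C\varepsilon.$$

For sufficiently small $\kappa_0$ and $c_*$, we conclude that

$$H_i(D^2\hat U_i)+G_i(\hat U)\le-\varepsilon,\qquad H_i(D^2V_i)+G_i'(V)\ge0\qquad\text{in } B,\ i\in J. \tag{4.10}$$

The first inequality refers to quadratics that touch on balls of radius $2h$.

*Step 4: truncation and conclusion.* Put $K=\varepsilon^{-2}$, and define the couplings

$$\tilde G_i=\max(G_i,-K),\qquad\tilde G_i'=\max\big(\min(G_i',K),-K\big).$$

We have $H_i\le C/\varepsilon$ on the test Hessians for $\hat U_i$, and $H_i\ge-C/\varepsilon$ on those for $V_i$. Hence (4.10) remains true for $\tilde G,\tilde G'$.

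Moreover, $\tilde G_i(r)<\tilde G_i'(s)$ implies $G_i(r)\le\tilde G_i(r)$ and $\tilde G_i'(s)\le G_i'(s)$. Every conflict between $\tilde G,\tilde G'$ is thus a conflict between $G,G'$.

Eliminate the regimes outside $J$ by Lemma 4.2(ii) on $B$, with $g=\varepsilon^3/2$. Then substitute $z=z_0+C_1\bar A^{1/2}z'$. For a suitable constant $C_1\ge1$, the transformed diffusion matrices have eigenvalues in $[\varepsilon^3,1]$. We obtain an $\varepsilon^6$-configuration with at most $M$ components and test radius $2h/\varepsilon$.

Let $\eta_*=\varepsilon^{6N^M}$, where $N=C_0\nu^{-d}$. If $h\le\varepsilon\eta_*/2$, then the assumption in Step 2 holds, and Proposition 4.6 and Lemma 4.2 give $\operatorname{dist}(G,G')\ge2^{-M-2}\eta_*$. Whether or not $h\le\varepsilon\eta_*/2$, we therefore have

$$\delta:=h+\operatorname{dist}(G,G')\ge\varepsilon^{8N^M}.$$

Under (H.2), $N$ is a constant, and (4.4) gives $m\le C\delta^\gamma$. Otherwise $N=C_0\varepsilon^{-3d}$, and (4.4) gives $\log(2+1/\delta)\le Cm^{-C}$. These are the two asserted bounds.

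For a viscosity subsolution, let $h\to0$. For $h$-supersolutions, change the signs of the unknowns. This replaces each coupling $G$ by $-G(-\,\cdot)$ and preserves the distance. ∎

**Theorem 4.8.** *Suppose (H.1) and (H.3) hold. Then the solutions $u^\rho$ of (1.3) converge uniformly on $\mathbb R^d$ to a bounded continuous function $u$. There are $C,\gamma>0$ such that, for $\rho\ge2$,*

$$|u^\rho-u|_0\le C(\log\rho)^{-\gamma}.$$

*If (H.2) also holds, then there are $C,\gamma>0$ such that*

$$|u^\rho-u|_0\le C\rho^{-\gamma}.$$

*Proof.* Proposition 2.3 bounds $u^\rho$ uniformly in $\rho$. For $\rho'\ge\rho$, Theorem 4.7 and Lemma 3.3 give

$$|u^\rho-u^{\rho'}|_0\le C\omega_\gamma(C\rho^{-\gamma_0}).$$

The family is therefore Cauchy, and we let $\rho'\to\infty$. ∎

**Remark 4.9.** State-dependent *obstacles* are included. For a bounded Lipschitz obstacle $\psi$, add a regime $j$ with $F_j=u_j-\psi$ and $G_j^\rho=0$. This preserves (H.1) and (H.2).

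## 5. Switching games with free loops

We return to (1.1).

**Theorem 5.1.** *Suppose (H.1) holds, let $k_{ij},l_{ij}$ be arbitrary real constants, and define $G$ by (3.1). Then (1.1) has a bounded continuous viscosity solution if and only if $G$ has a zero. In that case, the solutions of (1.3) with $G^\rho=\rho G$ converge to a solution of (1.1). The uniform error is $O(\rho^{-\gamma})$ under (H.2), and $O((\log\rho)^{-\gamma})$ in general, for some $\gamma>0$.*

*Proof.* Let $u$ solve (1.1). Then $G_i(u(x))\le0$ wherever $u_i$ can be touched from above, and $G_i(u(x))\ge0$ wherever it can be touched from below. Both sets are dense, so $G(u(x))=0$ for all $x$.

Conversely, if $G$ has a zero, Theorem 4.8 applies. It remains to show that the limit $u$ solves (1.1). Strict local extrema of $u_i-\phi$ are limits of local extrema of $u_i^\rho-\phi$, and $F_i$ stays bounded along these points.

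At a maximum, we obtain $G_i(u)\le0$. If $u_i>\mathcal N_iu$ there, then $u_i\le\mathcal M_iu$. In that case also $G_i(u^\rho)\ge0$ nearby for large $\rho$, which gives $F_i\le0$ in the limit.

At a minimum, we obtain $G_i(u)\ge0$, and hence $u_i\ge\mathcal N_iu$. If $u_i<\mathcal M_iu$ there, then $G_i(u^\rho)\le0$ nearby for large $\rho$, which gives $F_i\ge0$ in the limit. ∎

**Example 5.2.** Let $M=2$, $F_1=u_1-3$ and $F_2=u_2$. Allow only two switches, with costs $k_{12}=l_{21}=1$. Every pair $(t+1,t)$ with $0\le t\le2$ solves (1.1). The penalized equations imply $\kappa(u_1^\rho-3)+u_2^\rho=0$. The scheme therefore selects $t=2\kappa/(1+\kappa)$, which depends on the relative speed $\kappa$ of the players.

The restriction to constant costs cannot simply be dropped.

**Proposition 5.3.** *There is a system satisfying (H.1) and (H.2), with $d=1$, $M=5$ and bounded, Lipschitz, $C^\infty$ costs $k_{ij}(x),l_{ij}(x)\ge1$, for which the solutions of the penalty scheme (3.1) with $\kappa=1$ do not converge at $x=0$.*

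*Proof.* Define

$$g(x)=e^{-1/x^2},\qquad f(x)=g(x)\big(1-\tfrac12\sin^2(1/x)\big),\qquad f(0)=g(0)=0.$$

Allow four switches, with $k_{12}=1+f$, $l_{21}=k_{34}=1$ and $l_{43}=1+g$. Take

$$F_1=u_1-3,\quad F_2=u_2,\quad F_3=u_3-3,\quad F_4=u_4,\quad F_5=|u_5'|+3u_5-u_2-u_3.$$

The first four equations are algebraic. The quantity $D=u_1^\rho-u_2^\rho-1$ solves $D+\rho D^++\rho(D-f)^+=2$, so

$$u_2^\rho=\rho D=\rho\min\Big\{\frac2{1+\rho},\frac{2+\rho f}{1+2\rho}\Big\}.$$

The same expression with $g$ in place of $f$ equals $3-u_3^\rho$. Hence, uniformly in $x$,

$$|(u_5^\rho)'|+3u_5^\rho=3+e_\rho+O(1/\rho),\qquad e_\rho=\min\{1,\rho f/2\}-\min\{1,\rho g/2\}. \tag{5.1}$$

Put $x_\rho=(\log(\rho/2))^{-1/2}$ and $y=\rho g(x)/2$. Then $e_\rho=0$ where $y\ge2$. For all $x\neq0$,

$$|e_\rho|\le\tfrac12y\sin^2(1/x),\qquad\big|1/|x|-1/x_\rho\big|\le x_\rho|\log y|.$$

Along the sequence of $\rho$ with $\sin(1/x_\rho)=0$, it follows that $|e_\rho|_0\le Cx_\rho^2$. Thus $u_5^\rho(0)\to1$.

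Along the sequence with $\sin^2(1/x_\rho)=1$, we have $e_\rho(x_\rho)=-1/2$. By (5.1), the functions $u_5^\rho$ are uniformly Lipschitz and $3u_5^\rho(x_\rho)\le5/2+o(1)$. Along this sequence, $\limsup u_5^\rho(0)\le5/6$. ∎

## 6. Discretization of the penalized equations

On a grid $S=\Delta x\,\mathbb Z^d$, consider the scheme

$$\sup_\alpha\inf_\beta\Big\{\sum_{y\in S\cap\bar B_h(x)}\pi_i^{\alpha\beta}(x,y)\big(u_i(x)-u_i(y)\big)+\mathcal L_i^{\alpha\beta}(x,u(x),0,0)\Big\}+G_i^\rho(u(x))=0. \tag{6.1}$$

We assume that the weights are nonnegative, and uniformly bounded for each fixed grid. We also assume that, for every quadratic $\phi$,

$$\Big|\sum_y\pi_i^{\alpha\beta}(x,y)\big(\phi(y)-\phi(x)\big)-\operatorname{tr}[a_i^{\alpha\beta}(x)D^2\phi]-b_i^{\alpha\beta}(x)\cdot D\phi(x)\Big|\le h\big(|D\phi(x)|+|D^2\phi|\big). \tag{6.2}$$

Under (H.1), the semi-Lagrangian scheme of [9], with step $\sqrt{\Delta x}$ and multilinear interpolation, satisfies these conditions with $h=C\sqrt{\Delta x}$.

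**Theorem 6.1.** *Suppose (H.1), (H.3) and the conditions above hold, and let $u$ be the limit in Theorem 4.8. There are $C,\gamma>0$ such that, for all $h\in(0,1]$ and $\rho\ge2$, every bounded solution $u_h^\rho$ of (6.1) satisfies*

$$\sup_S|u_h^\rho-u|\le C\,\omega_\gamma(h+1/\rho).$$

*Proof.* Let $m=\sup_{x,i}(u_{h,i}^\rho(x)-w_i^+)$, and suppose $m>0$. Choose points $x$ at which this supremum is approached, with a maximizing index $i$ at each. By (2.1), $G_i^\rho(u_h^\rho(x))\ge G_i^\rho(w^+)\ge0$. Passing to the limit in (6.1) gives $\lambda m\le C$. The same argument with $w^-$ bounds $u_h^\rho$ from below.

By (6.2) and the signs of the weights, $u_h^\rho$ is both an $h$-subsolution and an $h$-supersolution of (1.3). Theorem 4.7 with $G=G'=G^\rho$ gives $\sup_S|u_h^\rho-u^\rho|\le C\omega_\gamma(h)$, uniformly in $\rho$. Theorem 4.8 completes the proof. ∎

For a single nonconvex equation, algebraic discretization rates are known in the uniformly elliptic case [7, 16, 24] and in one dimension [14]. The point of Theorem 6.1 is that the estimate holds for systems and survives the singular limit.

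## 7. Conclusions

For Isaacs systems satisfying (H.1), the solution depends on a state-independent monotone coupling through a finite-dimensional distance. The dependence is Hölder under (H.2) and logarithmic in general. This yields error estimates for penalty schemes for constant-cost switching games, and for their monotone discretizations, without convexity or any condition on loops.

The proof gives small exponents, which deteriorate as the number of regimes grows. We have not determined the optimal exponents, nor whether an algebraic rate holds without (H.2). General nonlocal impulses are not covered. By Proposition 5.3, an extension to state-dependent costs requires further assumptions.

## Appendix A. Proofs of Lemmas 4.3 and 4.4

*Proof of Lemma 4.3.* Let $(p,X)$ belong to the subjet of $\min_j(v_j-v_j')$ at $x$, and let $i$ attain the minimum there. Then $(p,X)\in J^{2,-}(v_i-v_i')(x)$.

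By doubling variables and [8, Theorem 3.2], we find points $x_k,y_k\to x$ and matrices $X_k,Y_k$ with $X_k-Y_k\ge X-o(1)I$. Here $X_k$ occurs in $\bar J^{2,-}v_i(x_k)$ and $Y_k$ occurs in $\bar J^{2,+}v_i'(y_k)$. Hence

$$\mathcal P(X)\le H_i(Y_k)-H_i(X_k)+o(1)\le G_i'(v(x_k))-G_i'(v'(y_k))+o(1).$$

The limit of the right-hand side is nonpositive by (2.1). Finally, $\mathcal P(X)\le0$ implies $\nu\operatorname{tr}X^+\le\operatorname{tr}X^-$. ∎

*Proof of Lemma 4.4.* (i) If $w$ is semiconcave, then $Dw$ exists and is Lipschitz on $A$, and it maps $A$ onto $V$. Almost everywhere on $A$ we have $D^2w\ge0$, and hence $\det D^2w\le K^d$. The area formula gives the claim.

In general, apply this to the inf-convolutions of $w$, which inherit the hypothesis near $A$. Their contact sets eventually lie in any given neighbourhood of the compact set $A$, so the bound passes to the limit.

(ii) We follow Mooney [21]. By scaling, assume $r=L=1$. Replace $w$ by $\min(w,3-8|x|^2)$ in $B_1$, and by $3-8|x|^2$ outside $B_1$. The new function is $\nu$-superharmonic on $\mathbb R^d$. It lies below the old one and agrees with it on $B_{1/2}$.

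For $T\ge72$, let $\Gamma_T$ be the convex envelope of $w+T|x|^2$, and put

$$E_T=\{\Gamma_T<w+T|x|^2\}.$$

These sets are open, decrease with $T$, and lie in $B_1$. The required lower paraboloid exists at every point outside $E_T$.

Let $E\subset E_T$ be compact, and put $V=\partial(\Gamma_T+T|x|^2)(E)$. Strong convexity gives $|V|\ge(2T)^d|E|$. Let $A$ be the set of points at which a plane with slope in $V$ supports $w+2T|x|^2$. Clearly $A\cap E_{2T}=\emptyset$.

We claim that $A\subset E_T$. Otherwise take $y\in A\setminus E_T$, with supporting slope $q\in V$. Every subgradient of $\Gamma_T+T|x|^2$ at $y$ is also a supporting slope. It differs from $q$, by strict convexity and $y\notin E$. Two different supporting slopes produce subjets of $w$ with $X\ge-4TI$ and arbitrarily large trace. This contradicts $\nu$-superharmonicity.

Now apply (i) to $w+2T|x|^2$ on a large ball, with $K=8dT/\nu$. We obtain $|E_T\setminus E_{2T}|\ge(\nu/4d)^d|E|$. Exhausting $E_T$ by compact sets gives

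$$|E_{2T}|\le\big(1-(\nu/4d)^d\big)|E_T|.$$

Iteration proves the estimate for $T\ge72$. For smaller $T$ it holds after enlarging $C$. ∎
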